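# Sharp Step-Size Exponents for Langevin Processes with Rapidly Varying Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of the diffusion approximation to a Langevin-like chain depends on the Lipschitz constant $L_\xi$ of its noise. Under the assumptions of Cheng, Yin, Bartlett and Jordan, the worst-case Wasserstein-1 error at step size $\delta$ is $\min\{1,L_\xi^2\sqrt\delta\}$ for general noise and $\min\{1,L_\xi^3\delta\}$ for Gaussian noise, up to arbitrarily small changes in the exponents. The lower bounds hold for a quadratic potential and a diagonal covariance arbitrarily close to the identity. The critical step sizes are therefore $L_\xi^{-4}$ and $L_\xi^{-3}$. In particular, two chains with the same covariance can have distant invariant laws even when that covariance is almost constant over every step.

## 1 Introduction

Stochastic gradient descent (SGD) is often analyzed by keeping the covariance of its noise and discarding the higher moments. Cheng et al. (2020) justify this for chains of the form

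$$w_{(k+1)\delta}=w_{k\delta}-\delta\nabla U(w_{k\delta})+\sqrt\delta\,\xi(w_{k\delta},\eta_k),\tag{1}$$

where the $\eta_k$ are i.i.d. and $\xi(x,\eta)$ has mean zero and covariance $M(x)^2$. Writing $\underline t=\delta\lfloor t/\delta\rfloor$, they compare (1) and its Gaussian version

$$dy_t=-\nabla U(y_{\underline t})\,dt+M(y_{\underline t})\,dB_t\tag{2}$$

with the diffusion

$$dx_t=-\nabla U(x_t)\,dt+M(x_t)\,dB_t,\tag{3}$$

whose invariant law is $p^*$. They bound the $W_1$ error, uniformly in time, by $O(\delta^{1/8})$ for (1) and $O(\delta^{1/2})$ for (2). With the other parameters fixed, their constants grow like $\exp(cL_\xi^4)$, where $L_\xi$ is the Lipschitz constant of $\xi$.

How small must $\delta$ really be? The noise changes over a distance $1/L_\xi$ and a step has length $\sqrt\delta$, so one might expect $\delta\ll L_\xi^{-2}$ to suffice. We show that it does not, and we find the correct exponents.

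1. Theorem 1 gives lower bounds. For $U(x)=|x|^2/2$, we construct covariances for which the invariant law of the chain is at distance at least
$$c\min\{1,L_\xi^{2-\epsilon}\sqrt\delta\}\ \text{ (skewed noise)},\qquad c\min\{1,L_\xi^{3-\epsilon}\delta\}\ \text{ (Gaussian noise)}$$
from $p^*$. The dimension and all other parameters stay fixed as $L_\xi$ and $\delta$ vary.

2. Theorem 2 shows that these examples are essentially the worst. Under the original assumptions, the errors of (1) and (2) are at most $CL_\xi^2\delta^{1/2-\epsilon}$ and $CL_\xi^3\delta^{1-\epsilon}$ at all times, with $C$ independent of $L_\xi$.

3. Corollary 3 separates the two chains. For step sizes between $L_\xi^{-4}$ and $L_\xi^{-3}$, the Gaussian chain is accurate, while a skewed chain with the same covariance can have an error of order one.

## 2 Related Work

The closest work is Cheng et al. (2020), whose model and assumptions we keep. For fixed smooth elliptic coefficients, the order in $\delta$ of the Gaussian scheme is well understood. See Talay and Tubaro (1990) for weak errors, Alfonsi et al. (2015) for Wasserstein distances, Pagès and Panloup (2023) for long-time bounds, and Li et al. (2024) for relative entropy. Mikulevičius and Platen (1991) treat Hölder coefficients through Schauder estimates, which we also use. The constants in these results depend on the regularity of the coefficients. To our knowledge, the optimal dependence on the Lipschitz constant of the noise has not been determined before.

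Several recent lower bounds concern stationary bias. Paulin and Whalley (2026) use spiked gradient noise to rule out a first-order bound that depends only on the variance. Seo (2026) proves a square-root lower bound for the Gaussian approximation of SGD. Chen et al. (2026) bound the bias of Langevin integrators from below with a potential that oscillates on the length scale of one step. In our examples every oscillation is much longer than a step, and the error becomes large because it is amplified across many scales.

We choose a function first and then choose coefficients for which it solves an equation. This device, and the use of nested oscillations, come from counterexamples for elliptic equations in nondivergence form. Related examples include the nonuniqueness results of Nadirashvili (1997) and Safonov (1999), and the failure of $W^{1,1}$ estimates shown by Le et al. (2026). Here we also need an amplification nearly equal to the ratio of the scales, and control of the invariant law of a discrete chain.

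We measure bias through a Poisson equation, as in Mattingly et al. (2010). The upper bound uses a perturbed test function (Kushner, 1984) and a Harnack inequality in the spirit of Wang (2011).

## 3 Motivating Example

This section is heuristic and is not used in the proofs. Consider the linear system

$$dS_k=N^{2k}(gS_{k+1}-S_k)\,dt+N^k\,dB^{(k)}_t,\qquad k=1,\dots,n,$$

where $S_{n+1}$ is a small constant representing discretization error. The stationary mean of $S_1$ is $g^nS_{n+1}$. Fluctuations are multiplied by only about $g/N$ per level, because $S_k$ averages $S_{k+1}$ over $N^2$ correlation times. We can thus take $g$ slightly below $N$ and amplify the error by almost $N^n$, the highest frequency in the system. This turns a local error $L_\xi\sqrt\delta$ into almost $L_\xi^2\sqrt\delta$.

These drifts are too steep to come from $U$, so we produce them from the noise. Let $S=q^{-1/2}\sum_{i\le q}\sin(\lambda x_i)$. If the variance of coordinate $i$ is changed from $1$ to $1-4sq^{-1/2}\sin(\lambda x_i)$, Itô's formula adds about $\lambda^2s$ to the drift of $S$. For large $q$, the change in covariance is tiny.

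In a fixed dimension we cannot add up $n$ such changes. We therefore switch on level $k+1$ only where $S_1,\dots,S_k$ are small, and use one change at a time. Each level then costs a constant factor in probability, which is negligible next to $g$ when $N$ is large.

## 4 Assumptions and Definitions

The following are the assumptions of Cheng et al. (2020).

**Assumption A.** The gradient $\nabla U$ is $L$-Lipschitz, $\nabla U(0)=0$, and $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$, where $m>0$.

**Assumption B.** We have $\mathbb E\,\xi(x,\eta)=0$ and $M(x)\succ2c_mI$, where $c_m>0$. Almost surely, $|\xi(x,\eta)|\le\beta$ and $|\xi(x,\eta)-\xi(y,\eta)|\le L_\xi|x-y|$.

We take $L_\xi\ge1$. We write $a=M^2$, and $\mathcal L$ and $P_t$ for the generator and semigroup of (3).

Since $\langle\nabla U(x),x\rangle\ge m|x|^2-C$, a Taylor expansion shows that for each $j$ and small $\delta$, one step of either chain from $x$ has $2j$-th moment at most $(1-m\delta)|x|^{2j}+C_j\delta$. The analogous inequality holds for (3). So any fixed moment of these processes, or of their invariant laws, is bounded uniformly in time, $\delta$ and $L_\xi$.

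Call a law $\nu$ on $\mathbb R$ *admissible* if it has mean $0$ and variance $1$, and is either compactly supported or Gaussian. Put $p=1$ if its third moment is nonzero, and $p=2$ otherwise. Our examples have the form

$$X_{k+1}=(1-\delta)X_k+\sqrt\delta\,M(X_k)\eta_k,\qquad\eta_k\sim\nu^{\otimes d}.\tag{4}$$

For compactly supported $\nu$, this is (1) with $U=|x|^2/2$ and $\xi=M\eta$. For Gaussian $\nu$ it is (2), and Assumption B refers to $\xi=M\eta'$ with $\eta'$ uniform on $\{\pm1\}^d$.

## 5 Main Results

We begin with the lower bound, which is proved in Appendix A.

**Theorem 1.** *For every $\epsilon\in(0,1/4)$ there is a dimension $d$ with the following property. For every admissible $\nu$ there are $\beta,c,\delta_0,L_0>0$ such that, whenever $L_\xi\ge L_0$ and $\delta\le\delta_0$, some smooth diagonal $M$ satisfies:*

1. *$(1-\epsilon)I\preceq M^2\preceq(1+\epsilon)I$, and (4) satisfies Assumptions A and B with constants $\beta$, $L_\xi$, $L=m=1$, $R=0$ and $c_m=1/4$.*
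2. *Every invariant law $\mu$ of (4) obeys*
$$W_1(\mu,p^*)\ge c\min\big\{1,\ L_\xi^{1-\epsilon}(L_\xi\sqrt\delta)^p\big\}.$$

*The same lower bound holds for $\limsup_kW_1(\mathrm{Law}(X_k),p^*)$, from any starting point.*

The matching upper bound is proved in Appendix B.

**Theorem 2.** *Let Assumptions A and B hold, let $\epsilon>0$, and start (1), (2) and (3) at the same point $x_0$. There are $C,\delta_0>0$, depending only on $d,L,m,R,\beta,c_m,|x_0|$ and $\epsilon$, such that for all $\delta\le\delta_0$ and all $k$,*

$$W_1(\mathrm{Law}(w_{k\delta}),\mathrm{Law}(x_{k\delta}))\le CL_\xi^2\,\delta^{1/2-\epsilon},$$

$$W_1(\mathrm{Law}(y_{k\delta}),\mathrm{Law}(x_{k\delta}))\le CL_\xi^3\,\delta^{1-\epsilon}.$$

*Moreover, $W_1(\mathrm{Law}(x_t),p^*)\le Ce^{-t/C}$.*

**Remark 1.** The last bound does not involve $L_\xi$. The bias in Theorem 1 is therefore not caused by slow mixing of the diffusion.

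**Remark 2.** With the other parameters fixed, accuracy $\hat\epsilon$ is reached after $(L_\xi^4/\hat\epsilon^2)^{1+o(1)}$ steps of (1), or $(L_\xi^3/\hat\epsilon)^{1+o(1)}$ steps of (2). The bounds of Cheng et al. are $e^{O(L_\xi^4)}\tilde O(\hat\epsilon^{-8})$ and $e^{O(L_\xi^4)}\tilde O(\hat\epsilon^{-2})$. Their constants are explicit in the other parameters, and ours are not.

**Remark 3.** The dimension in Theorem 1 is very large and grows as $\epsilon\to0$. Thus no smaller power of $L_\xi$ is valid in all dimensions. We do not determine the best power in a given dimension.

## 6 Application to Covariance Matching

Cheng et al. conclude that, for small steps, the covariance of the noise determines the distribution at convergence. The two theorems say how small the steps must be.

**Corollary 3.** *Let $\delta=L_\xi^{-\gamma}$ with $\gamma>0$, and let $L_\xi\to\infty$.*

1. *If $\gamma>4$, the worst-case error of (1) tends to zero, uniformly in time, for every fixed choice of the other parameters. If $\gamma<4$, this fails for some fixed choice. The same holds for (2) with $3$ in place of $4$.*
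2. *Let $3<\gamma<4$, and let $\nu$ be admissible with nonzero third moment. In some fixed dimension there are coefficients $M$, with Lipschitz constant $O(L_\xi)$, for which the invariant laws of (4) under $\nu$ and under $\mathcal N(0,1)$ remain at $W_1$ distance at least $c>0$.*

*Proof.* For part 1, take $\epsilon$ small in Theorems 1 and 2. For part 2, take $M$ from Theorem 1 with $\epsilon<2-\gamma/2$, so that the invariant laws under $\nu$ stay away from $p^*$. The Gaussian chain has a positive transition density and converges to its unique invariant law. By Theorem 2, the distance from that law to $p^*$ tends to zero. ∎

In part 2 we have $L_\xi\sqrt\delta\to0$, so the change in covariance over one step tends to zero.

Two questions remain open. Our noise $M(x)\eta$ satisfies Assumption B, but we have not realized it as the minibatch noise of a finite sum of losses. For non-Gaussian noise with zero third moments, such as the injected term in the large-noise SGD of Cheng et al., we only place the critical exponent between $3$ and $4$.

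# Appendix

Notation introduced in either appendix is local to it.

## A Proofs for the Lower Bound (Theorem 1)

### A.1 Proof overview

1. In A.2 we construct a function $u$ with $n+1$ levels of oscillation, and choose $M$ so that $f=\mathcal Lu$ does not depend on $n$. Then $p^*(f)=0$.
2. In A.3 we find a Lyapunov function for each level.
3. In A.4 we deduce that $\mu$ gives enough mass to the finest level, and we compute $\mu(f)$.
4. In A.5 we choose $n$.

Fix a large integer $N$, depending only on $\epsilon$, and put

$$K=\log N,\qquad g=N/K,\qquad q=N^3,\qquad d=2q+1,$$

$$\lambda_k=N^{k+2}\quad(0\le k\le n),\qquad\lambda_{n+1}=\Lambda=K^n\lambda_n.$$

We take $n\ge2$ large enough that $K^n\ge N$. Note that $\sqrt d\le\lambda_0$.

Constants $C,C_1,\dots$ are absolute, and in particular independent of $N$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in everything else. Starred constants $C_*,c_*$ and the symbol $O_*$ may depend on $N,\epsilon,\nu$, but not on $n,k,\delta$.

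### A.2 Constructing the covariance

Split the first $2q$ coordinates into two blocks of size $q$. Let $I_k$ be the first block for odd $k$ and the second for even $k$. Call the last coordinate $z$. Write $D\phi=(\partial_{ii}\phi)_{i\le d}\in\mathbb R^d$. For $1\le k\le n$, define

$$S_k=q^{-1/2}\sum_{i\in I_k}\sin(\lambda_kx_i),\qquad Z_k=q^{-1}\sum_{i\in I_k}\cos(2\lambda_kx_i),\qquad E_k=\lambda_k^{-2}DS_k.$$

The entries of $E_k$ vanish outside $I_k$ and are at most $q^{-1/2}$ in absolute value. Direct computation gives

$$\begin{gathered}\Delta S_k=-\lambda_k^2S_k,\qquad|\nabla S_k|^2=\lambda_k^2\,\frac{1+Z_k}2,\qquad|E_k|^2=\frac{1-Z_k}2,\\ \Delta Z_k=-4\lambda_k^2Z_k,\qquad|\partial_iZ_k|\le\frac{2\lambda_k}q,\qquad|\partial_{ii}Z_k|\le\frac{4\lambda_k^2}q.\end{gathered}\tag{5}$$

**Cutoffs.** Let $\Theta_0=|x|^2/(4d)$ and $\Theta_k=S_k^2+16Z_k^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$. For $s\in\{1,\frac32,2,\dots,n+1\}$ and integers $0\le k\le n+1$, put

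$$\zeta_s=\prod_{0\le l<s}\chi\big(4^{s-l}(\Theta_l-2)\big),\qquad\bar\zeta_k=\prod_{0\le l<k}\chi(\Theta_l),$$

where $l$ runs over integers. These functions have three properties:

- $\zeta_s=1$ in a neighborhood of $\operatorname{supp}\zeta_{s+1/2}$.
- $\zeta_s=1$ on $\operatorname{supp}\bar\zeta_k$ whenever $s\le k$.
- On $\operatorname{supp}\zeta_s$ we have $|x|\le4\sqrt d$, and $|S_l|\le2$ and $|Z_l|\le1/2$ for $1\le l<s$.

**The function $u$.** Fix a smooth compactly supported $\Phi$ with $\Phi(s)=s$ on $[-3,3]$, and let $\psi=\sin+\cos$. Define $u=\sum_{k=1}^{n+1}u_k$, where

$$u_k=g^k\lambda_k^{-2}\zeta_k\Phi(S_k)\quad(k\le n),\qquad u_{n+1}=g^{n+1}\Lambda^{-2}\zeta_{n+1}\psi(\Lambda z).$$

Say that $\phi$ has *frequency* $\lambda$ if $|\phi|\le C$, $|\nabla\phi|\le C\lambda$ and $|\Delta\phi|+|D\phi|\le C\lambda^2$. By (5), $\Phi(S_k)$ has frequency $\lambda_k$, and the $l$-th factor of $\zeta_k$ has frequency $4^{k-l}\lambda_l$. The factors lie in $[0,1]$ and $\sum_{l<k}4^{k-l}\lambda_l\le8\lambda_{k-1}$. By the product rule, $\zeta_k$ has frequency $\lambda_{k-1}$, and

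$$g^{-k}\lambda_k^2u_k\ \text{ has frequency }\lambda_k.\tag{6}$$

The same reasoning, now allowing constants to depend on $N$, gives for $j\le5$

$$|\nabla^j\zeta_s|\le C_*\lambda_{\lceil s\rceil-1}^j,\qquad|\nabla^j\bar\zeta_k|\le C_*\lambda_{k-1}^j,\qquad|\nabla^ju_k|\le C_*g^k\lambda_k^{j-2}.\tag{7}$$

**The coefficients.** Let

$$\mathcal L_0=\tfrac12\Delta+\tfrac\epsilon2\,\zeta_{n+1/2}\cos(\Lambda z)\,\partial_{zz}-x\cdot\nabla.$$

For $1\le k\le n$ let $\omega_k=\zeta_{k+1/2}-\zeta_{k+3/2}$, with $\zeta_{n+3/2}=0$. These functions are nonnegative and sum to $\zeta_{3/2}$. Set

$$b=-2\sum_{k=1}^n\omega_k\,\frac{\mathcal L_0u}{E_k\cdot Du}\,E_k.$$

Define $M^2=\operatorname{diag}(a_i)$ by $a_i=1+b_i$ for $i\le2q$ and $a_d=1+\epsilon\zeta_{n+1/2}\cos(\Lambda z)$. Then $\mathcal L=\mathcal L_0+\frac12b\cdot D$.

**Lemma 1.** *For large $N$, the field $b$ is smooth, $|b|\le Cg$, and $\max_i|b_i|=o(1)$. Hence $|a_i-1|\le\epsilon$ for all $i$. The matrix $M$ is $C_*\Lambda$-Lipschitz. The function $f=\mathcal Lu$ is smooth, compactly supported and independent of $n$, and $|f|\le Cg$.*

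*Proof.* Near $\operatorname{supp}\omega_k$ we have $u_l=g^l\lambda_l^{-2}S_l$ for $l\le k$, and $u_l=0$ for $l\ge k+2$. By (6), $|\mathcal L_0u|\le Cg^{k+1}$ there.

The function $u_{k+1}$ depends on the coordinates in $I_k$ only through $\zeta_{k+1}$, so $|E_k\cdot Du_{k+1}|\le Cg^{k+1}N^{-2}$. On $\operatorname{supp}\omega_k$ we also have $|E_k|^2\ge1/4$. Therefore

$$E_k\cdot Du\ge\frac{g^k}4-\sum_{l<k}g^l-Cg^{k+1}N^{-2}\ge\frac{g^k}8.$$

Thus $b$ is smooth, $|b|\le Cg$, and $|b_i|\le Cgq^{-1/2}\le CN^{-1/2}$. Differentiating the formula for $b$ and using (7) gives the Lipschitz bound.

By the definition of $b$, we have $\mathcal Lu=(1-\zeta_{3/2})\mathcal L_0u$. On the open set $\{\zeta_{3/2}<1\}$ we have $u=u_1$ and $\zeta_{n+1/2}=0$. So $f=(1-\zeta_{3/2})(\frac12\Delta-x\cdot\nabla)u_1$, which has the stated properties. ∎

### A.3 A drift condition for one level

The drift of $S_k$ can be as large as $g\lambda_k^2$. Adding the finer levels cancels most of it. For $1\le k\le n$, let

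$$T_k=S_k+g^{-k}\lambda_k^2\sum_{j>k}u_j.$$

**Lemma 2.** *There are an absolute constant $C_0$ and a fixed smooth function $G$, with bounded derivatives of every positive order, such that $V_k=G(T_k)+C_0Z_k^2$ satisfies $|V_k|\le CK$, $|\nabla V_k|\le C\lambda_k$, and*

$$\lambda_k^{-2}\mathcal LV_k\le-1+C\chi(\Theta_k)\qquad\text{on }\operatorname{supp}\bar\zeta_k.$$

*Proof.* By (6),

$$|T_k-S_k|+\lambda_k^{-1}|\nabla(T_k-S_k)|\le C\sum_{j\ge1}(g/N)^j=o(1).$$

Hence $\sigma^2:=\lambda_k^{-2}|M\nabla T_k|^2=(1+Z_k)/2+o(1)$. We claim that on $\operatorname{supp}\bar\zeta_k$,

$$|\lambda_k^{-2}\mathcal LT_k+T_k/2|\le C_1.\tag{8}$$

*Case 1: the point lies outside $\operatorname{supp}\zeta_{k+1/2}$.* Then $T_k=S_k$ nearby, and $\omega_j=0$ at the point for all $j\ne k-1$. So $b$ vanishes on the block $I_k$, and $\lambda_k^{-2}\mathcal LT_k=-S_k/2+O(\sqrt d/\lambda_k)$.

*Case 2: the point lies in $\operatorname{supp}\zeta_{k+1/2}$.* Then $|T_k|\le3$, and nearby $\lambda_k^{-2}T_k=g^{-k}(u-\sum_{l<k}u_l)$. By (6) and Lemma 1, $|\mathcal Lu_l|\le Cg^{l+1}$ and $|\mathcal Lu|\le Cg$. So $|\lambda_k^{-2}\mathcal LT_k|\le C$. This proves (8).

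Put $c_1=128C_1^3$, so that $C_1\le c_1/(8s^2)+s/4$ for every $s>0$. Choose $G$ smooth and even, with $G'(s)=8e^{c_1/s}/s$ for $s\ge1/2$. Since $G$ grows logarithmically and $|T_k|\le\sqrt q+1$, the bounds on $V_k$ and $\nabla V_k$ hold for any absolute $C_0$.

Both $G''$ and $(1+|s|)G'(s)$ are bounded. By (8), on $\operatorname{supp}\bar\zeta_k$,

$$\lambda_k^{-2}\mathcal L[G(T_k)]=\tfrac12\sigma^2G''(T_k)+G'(T_k)\,\lambda_k^{-2}\mathcal LT_k\le C_2.$$

Suppose in addition that $\Theta_k\ge1$ and $|Z_k|\le1/5$. Then $|S_k|\ge3/5$, so $s=|T_k|\ge1/2$, and also $\sigma^2\ge1/4$. Using $G''(s)\le-c_1G'(s)/s^2$, we obtain

$$\lambda_k^{-2}\mathcal L[G(T_k)]\le G'(s)\Big(-\frac{c_1}{8s^2}+C_1-\frac s2\Big)\le-\frac{sG'(s)}4\le-2.$$

Finally, (5) and $\max_i|b_i|=o(1)$ give $\lambda_k^{-2}\mathcal L[Z_k^2]=-4Z_k^2+o(1)$. Take $C_0=25(C_2+2)/4$, which handles the points with $|Z_k|>1/5$. Then $\lambda_k^{-2}\mathcal LV_k\le-2+o(1)$ where $\Theta_k\ge1$. Where $\Theta_k<1$, it is at most $C_2+o(1)$ and $\chi(\Theta_k)=1$. ∎

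### A.4 The invariant law of the chain

Let $\mu$ be invariant for (4). Put $h=\Lambda\sqrt\delta$ and $H=g^nh^p$. Throughout this subsection we assume

$$H\le K^{n/2}.\tag{9}$$

Since $g\ge K^{5/2}$, this implies $h\le K^{-n}$.

**Lemma 3.** *Let $\phi$ be smooth and compactly supported, with $|\nabla^j\phi|\le C_*\rho\Lambda^{j-2}$ for $2\le j\le5$. Then*

$$\mu(\mathcal L\phi)=-\frac{\delta^{p/2}}{(p+2)!}\int\mathbb E\,\nabla^{p+2}\phi\big[(M\eta)^{\otimes(p+2)}\big]\,d\mu+O_*(\rho h^pK^{-n}).$$

*Proof.* Let $J=-\delta x+\sqrt\delta M(x)\eta$. Invariance gives $\int\mathbb E[\phi(x+J)-\phi(x)]\,d\mu=0$. Expand to order $p+2$ and divide by $\delta$. For $j=1,2,3,4$, the tensor $\delta^{-1}\mathbb EJ^{\otimes j}$ equals, respectively,

$$-x,\qquad a+O_*(\delta),\qquad\sqrt\delta\,\mathbb E(M\eta)^{\otimes3}+O_*(\delta),\qquad\delta\,\mathbb E(M\eta)^{\otimes4}+O_*(\delta^{3/2}).$$

The Taylor remainder is $O_*(\rho h^{p+1})$. Each of these errors carries a factor at most $(1+|x|)^5$, whose $\mu$-integral is $O_*(1)$. When $p=2$ we have $\mathbb E(M\eta)^{\otimes3}=0$. The total error is thus $O_*(\rho(\delta\Lambda+h^{p+1}))$. Both $\delta\Lambda=h^2/\Lambda$ and $h^{p+1}$ are at most $h^pK^{-n}$. ∎

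**Lemma 4.** *For $n\ge n_0(N,\epsilon,\nu)$, we have $\mu(\zeta_{n+1})\ge c_*K^{-n/2}$.*

*Proof.* We apply Lemma 3 to $\Psi_k=g^k\lambda_k^{-2}\bar\zeta_kV_k$ for $1\le k\le n$.

*Step 1: the generator.* When differentiating $\bar\zeta_k$, keep the factors that precede the first differentiated one, and bound the other undifferentiated factors by $1$. Since $|\mathcal L[\chi(\Theta_l)]|\le Cg\lambda_l^2$ for $|x|\le4\sqrt d$, this gives

$$|\nabla\bar\zeta_k|\le C\sum_{l<k}\lambda_l\bar\zeta_l,\qquad|\mathcal L\bar\zeta_k|\le Cg\lambda_{k-1}\sum_{l<k}\lambda_l\bar\zeta_l.$$

Now use Lemma 2 and the identity $gK\lambda_{k-1}=\lambda_k$ to obtain

$$\mathcal L\Psi_k\le g^k\Big(-\bar\zeta_k+C\bar\zeta_{k+1}+C\sum_{0\le l<k}N^{l-k}\bar\zeta_l\Big).\tag{10}$$

*Step 2: higher derivatives.* A derivative of order $j\le5$ of $\bar\zeta_kV_k$ is a sum of products of derivatives of $T_k$, $Z_k$ and $\bar\zeta_k$. Each product has total order $j$ and a coefficient that is $O_*(1)$. A factor of order one is $O_*(\lambda_k)$. By (7), a factor of order $i\ge2$ is at most

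$$C_*\lambda_k^2g^{n-k}\Lambda^{i-2}\le C_*K^{-n}\lambda_k\Lambda^{i-1}.$$

For $i\ge3$, the left-hand bound holds with an extra factor $\zeta_{n+1}+K^{-n}$, because $\lambda_n=K^{-n}\Lambda$.

A product of two or more factors is therefore $O_*(\lambda_k^2\Lambda^{j-2})$. If $j\ge3$ it gains a factor $K^{-n}$, since it has either three factors or a factor of order at least two. Altogether,

$$|\nabla^2\Psi_k|\le C_*g^n,\qquad|\nabla^j\Psi_k|\le C_*g^n\Lambda^{j-2}(\zeta_{n+1}+K^{-n})\quad(3\le j\le5).$$

Lemma 3 with $\rho=g^n$ gives $|\mu(\mathcal L\Psi_k)|\le C_*B$, where $B=H(\mu(\zeta_{n+1})+K^{-n})$.

*Step 3: the recursion.* Put $r_k=g^k\mu(\bar\zeta_k)$. Integrating (10),

$$r_k\le\frac Cgr_{k+1}+C\sum_{0\le l<k}K^{l-k}r_l+C_*B\qquad(1\le k\le n).$$

Invariance gives $(2-\delta)\mu(|x|^2)=\mu(\operatorname{tr}a)\le2d$. Hence $\mu(\Theta_0\le1)\ge1/2$, and $r_1\ge g/2\ge1=r_0$. So $\hat r_k=\max_{l\le k}r_l$ is attained at some $l\ge1$, and

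$$\hat r_k\le\frac Cg(\hat r_k+r_{k+1})+\frac CK\hat r_k+C_*B.$$

For large $N$ we conclude that $r_k\le(C_3/g)r_{k+1}+C_*B$. Iterating from $k=1$ to $n$, and using $\bar\zeta_{n+1}\le\zeta_{n+1}$, gives

$$\tfrac12\le C_3^n\,\mu(\zeta_{n+1})+C_*B.$$

Take $N$ large enough that $C_3\le K^{1/2}$. By (9), $\frac12\le C_*K^{n/2}\mu(\zeta_{n+1})+C_*K^{-n/2}$, which proves the claim for large $n$. ∎

**Lemma 5.** *There is $\kappa\ne0$, independent of $n$ and $\delta$, such that*

$$\mu(f)=\kappa H\mu(\zeta_{n+1})+O_*(HK^{-n}).$$

*Proof.* Let $A=1+\epsilon\cos$, so that $a_d=A(\Lambda z)$ on $\operatorname{supp}\zeta_{n+1}$. By (7),

$$\nabla^{p+2}u=g^{n+1}\Lambda^p\zeta_{n+1}\psi^{(p+2)}(\Lambda z)\,e_d^{\otimes(p+2)}+O_*(g^n\Lambda^pK^{-n}).$$

Put $\kappa_0=\int s^{p+2}\,d\nu(s)/(p+2)!$, which is nonzero by the definition of $p$. Lemma 3 applied to $u$ gives

$$\mu(f)=-\kappa_0gH\,\mu\big(\zeta_{n+1}\,(A^{1+p/2}\psi^{(p+2)})(\Lambda z)\big)+O_*(HK^{-n}).\tag{11}$$

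It remains to average the oscillating factor. Let

$$\theta=\int_0^{2\pi}A^{p/2}\psi^{(p+2)}\Big/\int_0^{2\pi}A^{-1}.$$

We have $\psi^{(p+2)}=\sin+(-1)^p\cos$. Since $\int A^{p/2}\sin=0$ and $\int A^{p/2}\cos>0$, we get $\theta\ne0$.

The function $A^{p/2}\psi^{(p+2)}-\theta/A$ has mean zero, so it equals $\varphi''$ for a smooth periodic $\varphi$. Let $\phi=\Lambda^{-2}\zeta_{n+1}\varphi(\Lambda z)$. Then

$$2\mathcal L\phi=\zeta_{n+1}\big((A^{1+p/2}\psi^{(p+2)})(\Lambda z)-\theta\big)+O_*(K^{-n}).$$

Lemma 3 with $\rho=1$ gives $\mu(\mathcal L\phi)=O_*(h^p)=O_*(K^{-n})$. Substituting into (11) proves the lemma with $\kappa=-\kappa_0g\theta$. ∎

### A.5 Proof of Theorem 1

Let $b_n^*=HK^{-n/2}$. Since $u$ is smooth and compactly supported, $p^*(f)=p^*(\mathcal Lu)=0$. The function $f$ is $C_*$-Lipschitz. Lemmas 4 and 5 therefore show that

$$W_1(\mu,p^*)\ge c_*|\mu(f)|\ge c_*b_n^*\qquad\text{whenever }n\ge n_0\text{ and }b_n^*\le1,$$

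after increasing $n_0$ if necessary.

We have $\Lambda=N^2(NK)^n$, and $gK^{-1/2}\ge(NK)^{1-\epsilon}$ for large $N$. Hence

$$b_n^*\ge c_*\Lambda^{1-\epsilon}(\Lambda\sqrt\delta)^p.$$

By Lemma 1, the noise $\xi$ is bounded by some $\beta=O_*(1)$ and is $C_*\Lambda$-Lipschitz. Choose the largest $n$ for which both $C_*\Lambda\le L_\xi$ and $b_n^*\le1$. This $n$ is at least $n_0$ when $L_\xi\ge L_0$ and $\delta\le\delta_0$. Passing from $n$ to $n+1$ multiplies $\Lambda$ and $b_n^*$ by constants. So either $b_n^*\ge c_*$ or $\Lambda\ge c_*L_\xi$, and in both cases the stated bound follows.

For the last assertion, the Cesàro averages of $\mathrm{Law}(X_k)$ are tight. Their limit points are invariant, because the chain is Feller. Thus $\limsup_k|\mathbb Ef(X_k)|\ge|\mu(f)|$ for some invariant $\mu$. ∎

## B Proofs for the Upper Bound (Theorem 2)

### B.1 Proof overview

Let $u$ solve the backward equation for (3). The error in one step is controlled by derivatives of $u$, which may be very large at some points. We bound them on average along the chain.

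1. In B.2 we bound these derivatives by a local variance $\Gamma$ of the martingale $u(t,x_t)$.
2. In B.3 we obtain an extra cancellation for Gaussian steps.
3. In B.4 we bound the sum of the local variances along the chain, and deduce an error bound on a finite horizon.
4. In B.5 we extend this bound to all times.

Fix $\epsilon\le1/20$. Let $X=w$ and $p=1$, or $X=y$ and $p=2$. Put

$$\alpha=1-\epsilon,\qquad\ell=\delta^\epsilon/L_\xi,\qquad r=\delta^\epsilon\ell,\qquad\omega=\ell^{-1}(\sqrt\delta/\ell)^p.$$

Constants $C$ depend on the parameters listed in Theorem 2. We write $F\lesssim G$ for $F\le C\delta^{-C'\epsilon}G$ with $C'$ absolute. Since $\epsilon$ is arbitrary, it suffices to show that the error is $\lesssim\omega$. This follows from the moment bounds if $\omega>1$. We therefore assume $\omega\le1$, which implies $\ell\ge\delta^{1/3}$.

In B.2–B.4, the drift of all three processes is replaced by $v=-\nabla U\circ\Pi$, where $\Pi$ is the projection onto the ball of radius $\delta^{-\epsilon}$. Then $v$ is $C$-Lipschitz and $|v|\le C/\ell$. By Assumption B, $a$ and $M$ are bounded, uniformly positive definite and $C/\ell$-Lipschitz.

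On a cylinder $Q=Q_\rho(t,x)=[t,t+\rho^2]\times\{y:|y-x|\le\rho\}$, let $[\,\cdot\,]_\alpha$ be the parabolic Hölder seminorm. Write

$$|H|_Q=\sup_Q|H|+\rho^\alpha[H]_\alpha,\qquad\|F\|_Q=\rho|\nabla F|_Q+\rho^2|\nabla^2F|_Q+\rho^2|\partial_tF|_Q.$$

We use two classical estimates. Rescaling space by $\ell$ and time by $\ell^2$ shows that their constants are independent of $\ell$.

**Interior Schauder estimate** (Krylov, 1996, Chapter 8). If $\rho\le\ell$, $0\le\kappa\le\ell^{-2}$, and $(\partial_t+\mathcal L-\kappa)F=H$ on $Q_{2\rho}$, then

$$\|F\|_{Q_\rho}\le C\Big(\sup_{Q_{2\rho}}|F|+\rho^2|H|_{Q_{2\rho}}\Big).\tag{12}$$

**Gradient estimate.** For bounded continuous $\phi\ge0$ and $j\ge2$,

$$|\nabla P_{\ell^2/2}\phi|\le C_j\,\ell^{-1}\big(P_{\ell^2/2}\,\phi^{j/(j-1)}\big)^{1-1/j}.\tag{13}$$

This follows from the Bismut–Elworthy–Li formula (Elworthy and Li, 1994) by the Hölder and Burkholder inequalities. Only ellipticity and bounds on first derivatives enter, so it extends to Lipschitz coefficients by mollification.

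### B.2 Regularity in terms of a local variance

Let $T\le\delta^{-\epsilon}$ be a multiple of $\delta$. Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $u(t,\cdot)=P_{T-t}f$. For $t\le t'\le T$, define

$$V(t,t',x)=P_{t'-t}[u(t',\cdot)^2](x)-u(t,x)^2,$$

and set $V(t,t',x)=V(t,T,x)$ for $t'>T$. This is the variance of a martingale increment, so it is nondecreasing in $t'$. Define

$$\Gamma(t,x)=\int_0^\infty e^{-\theta}V(t,t+\theta\ell^2,x)\,d\theta,\qquad\Psi=u^2+\Gamma,\qquad\sigma=\sqrt\Gamma+\delta.$$

Equivalently,

$$\Psi(t,\cdot)=\ell^{-2}\int_t^Te^{-(s-t)/\ell^2}P_{s-t}[u(s,\cdot)^2]\,ds+e^{-(T-t)/\ell^2}P_{T-t}[f^2].$$

Thus $0\le\Gamma\le\Psi\le1$. Duhamel's formula and the identity $(\partial_t+\mathcal L)u^2=|M\nabla u|^2$ give

$$(\partial_t+\mathcal L)\Psi=\ell^{-2}\Gamma,\qquad(\partial_t+\mathcal L-\ell^{-2})\Gamma=-|M\nabla u|^2.\tag{14}$$

**Lemma 6.** *If $t\le T-\ell^2$ and $Q=Q_r(t,x)$, then*

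$$\sup_Q\sigma+\|u\|_Q+\|\Psi\|_Q\le C\sigma(t,x).$$

*Proof.* Fix $t'\in[t+\ell^2,T]$. Let $\phi=(u(t',\cdot)-u(t,x))^2\le4$ and $h(s,y)=P_{t'-s}\phi(y)$. Then

$$h(s,y)=(u(s,y)-u(t,x))^2+V(s,t',y).$$

Let $(s,y)\in Q_{4r}(t,x)$, so that $t'-s\ge\ell^2/2$. By (13), $|\nabla h|\le C_j\ell^{-1}h^{1-1/j}$ at time $s$. Hence $h(s,\cdot)^{1/j}$ is $C_j/\ell$-Lipschitz, and

$$h(s,y)\le C_j\big(h(s,x_s)+|x_s-y|^j/\ell^j\big).$$

Take expectations given $x_t=x$, with $j=\lceil2/\epsilon\rceil$. Since $\mathbb E|x_s-y|^j\le Cr^j$ and $(r/\ell)^j\le\delta^2$, we get

$$(u(s,y)-u(t,x))^2+V(s,t',y)\le C\big(V(t,t',x)+\delta^2\big).$$

Choose $t'=\min\{T,\,t+(\theta+1)\ell^2\}$, for which $V(s,t',y)\ge V(s,s+\theta\ell^2,y)$. Integrating against $e^{-\theta}d\theta$ gives

$$(u-u(t,x))^2+\Gamma\le C\sigma(t,x)^2\qquad\text{on }Q_{4r}(t,x).$$

This bounds $\sup_Q\sigma$. Applying (12) to $u-u(t,x)$ gives $\|u\|_{Q_{2r}}\le C\sigma(t,x)$. Applying it to the second equation in (14) then gives $\|\Gamma\|_Q\le C\sigma(t,x)^2$. The bound on $\Psi$ follows, because $|u|\le1$ and $\sigma\le2$. ∎

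### B.3 Cancellation for Gaussian steps

**Lemma 7.** *Let $\sqrt\delta\le\rho\le\ell$. Let $c:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz, and let $H:\mathbb R^d\to\mathbb R$ satisfy $\sup|H|+\rho^\alpha[H]_\alpha\le1$. Then, for every starting point and every $t>0$,*

$$\big|\mathbb E[(c(y_t)-c(y_{\underline t}))H(y_t)]\big|\lesssim\frac\delta{\min\{\rho,\sqrt t\}}.$$

*Proof.* *Step 1.* We show that for every Lipschitz vector field $Y$ with $|Y|\le1$, and every $k\ge1$,

$$|\mathbb E\operatorname{div}Y(y_{k\delta})|\le\frac{C\log(1/\delta)}{\min\{\ell,\sqrt{k\delta}\}}.\tag{15}$$

For $4c_m^2I\preceq A\preceq\beta^2I$, let $\Phi_s(x,A)$ be the integral of $\operatorname{div}Y$ against $\mathcal N(x,sA)$. Integration by parts gives

$$|\Phi_s|+|\partial_A\Phi_s|+\sqrt s\,|\partial_x\Phi_s|\le C/\sqrt s.$$

Put $\phi_s(x)=\Phi_s(x,a(x))$, so that $\phi_{2s}(x)=\mathbb E\,\Phi_s(x+M(x)B_s,a(x))$. If $y_0=x$ and $s\le\ell^2$, then

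$$\mathbb E|y_s-x-M(x)B_s|\le Cs/\ell,\qquad\mathbb E|a(y_s)-a(x)|\le C\sqrt s/\ell.$$

It follows that $|\mathbb E_x\phi_s(y_s)-\phi_{2s}(x)|\le C/\ell$. Also,

$$\mathbb E_x\operatorname{div}Y(y_\delta)=\Phi_\delta(x+\delta v(x),a(x))=\phi_\delta(x)+O(1/\ell).$$

By induction and the Markov property, $|\mathbb E_x\operatorname{div}Y(y_s)-\phi_s(x)|\le C(j+1)/\ell$ for $s=2^j\delta\le\ell^2$. Take the largest such $s\le k\delta$ and condition on $y_{k\delta-s}$. This proves (15).

*Step 2.* If $t<\delta$, the expectation in the lemma is at most $C\sqrt t\le C\delta/\sqrt t$. So let $t\ge\delta$. By uniform approximation we may assume that $c$ is smooth with bounded second derivatives.

Let $\tilde H$ be the mollification of $H$ at scale $\sqrt\delta$. Then $|H-\tilde H|\lesssim\sqrt\delta/\rho$ and $|\nabla\tilde H|\lesssim1/\rho$. Replace $H(y_t)$ by $\tilde H(y_{\underline t})$, and remove the drift from the increment $y_t-y_{\underline t}$. The resulting error is $\lesssim\delta/\rho$. What remains is $\mathbb E[(e\tilde H)(y_{\underline t})]$, where

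$$e(x)=\mathbb E\,c(x+M(x)B_{t-\underline t})-c(x).$$

Define

$$\Xi(x,A)=\tfrac12A\int_0^{t-\underline t}\!\!\int\nabla c\;d\mathcal N(x,sA)\,ds,\qquad Y(x)=\Xi(x,a(x)).$$

Differentiating the Gaussian density gives $|\Xi|+|\partial_A\Xi|\le C\delta$. The heat equation gives $(\operatorname{div}_x\Xi)(x,a(x))=e(x)$. Hence $|\operatorname{div}Y-e|\le C\delta/\ell$, and

$$|e\tilde H-\operatorname{div}(\tilde HY)|\lesssim\delta/\rho$$

almost everywhere. Since $y_{\underline t}$ has a density, $|\tilde HY|\le C\delta$ and $\underline t\ge t/2$, the lemma follows from (15). ∎

### B.4 The error on a finite horizon

**Lemma 8.** *For every starting point $x$, we have $|\mathbb Ef(X_T)-P_Tf(x)|\lesssim\omega$.*

*Proof.* Let $T'$ be the largest multiple of $\delta$ not exceeding $\max\{T-\ell^2,0\}$. For $F\in\{u,\Psi\}$, put

$$\operatorname{Err}(F)=\mathbb EF(T',X_{T'})-F(0,x)-\int_0^{T'}\mathbb E(\partial_t+\mathcal L)F(t,X_t)\,dt,$$

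$$\mathcal E=\ell^{-2}\int_0^{T'}\mathbb E\,\Gamma(t,X_t)\,dt.$$

When $X=w$, the integrands are evaluated at $(\underline t,w_{\underline t})$. We claim that

$$|\operatorname{Err}(F)|\lesssim\omega+\frac\omega\ell\int_0^{T'}\mathbb E\,\sigma(t,X_t)\,dt\lesssim\omega(1+\sqrt{\mathcal E}).\tag{16}$$

The second inequality follows from Cauchy–Schwarz and $T\lesssim1$. We prove the first separately for the two chains.

*Case $X=w$.* A step has length at most $C\sqrt\delta$, mean $\delta v$ and covariance $\delta a$. For a grid time $t$ and $C\sqrt\delta\le\rho\le\ell$, Taylor's formula gives

$$\big|\mathbb E[F(t+\delta,w_{t+\delta})\mid w_t]-\big(F+\delta(\partial_t+\mathcal L)F\big)(t,w_t)\big|\le C\Big(\frac{\sqrt\delta}\rho\Big)^{2+\alpha}\|F\|_{Q_\rho(t,w_t)}.\tag{17}$$

With $\rho=r$, Lemma 6 shows that this is $\lesssim\delta\,\omega\,\sigma(t,w_t)/\ell$. Summing proves (16).

*Case $X=y$.* By Itô's formula, $\operatorname{Err}(F)=\int_0^{T'}\mathbb E\,\mathcal D_tF\,dt$, where

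$$\mathcal D_tF=\tfrac12\big(a(y_{\underline t})-a(y_t)\big):\nabla^2F(t,y_t)+\big(v(y_{\underline t})-v(y_t)\big)\cdot\nabla F(t,y_t).$$

Let $\tau$ be the smallest multiple of $\delta$ that is at least $\delta^{2\epsilon}r^2$, and let $s=\max\{\underline t-\tau,0\}$. Condition on $y_s$. Multiply $\nabla F(t,\cdot)$ and $\nabla^2F(t,\cdot)$ by a $C/r$-Lipschitz cutoff that equals $1$ within distance $r/2$ of $y_s$ and vanishes beyond distance $r$. This changes the expectation by $O(\delta)$, because $\mathbb P(|y_t-y_s|>r/2)=O(\delta^3)$ and $|\mathcal D_tF|\le C/r^2$.

Apply Lemma 6 on $Q_r(s,y_s)$, and Lemma 7 with $\rho=r$ to the chain started at time $s$. Since $t-s\ge\min\{t,\tau\}$, we obtain

$$|\mathbb E\,\mathcal D_tF|\lesssim\delta+\frac\omega{\min\{\ell,\sqrt t\}}\,\mathbb E\,\sigma(s,y_s).$$

Times $t\le\ell^2$ contribute $\lesssim\omega$, because $\sigma\le2$. For $t>\ell^2$, put $t'=t-\tau-\delta\in[s-\delta,s)$. Outside an event of probability $O(\delta^3)$, we have $(s,y_s)\in Q_r(t',y_{t'})$. Lemma 6 and $\sigma\ge\delta$ then give $\mathbb E\,\sigma(s,y_s)\le C\,\mathbb E\,\sigma(t',y_{t'})$. Integrating in $t$ proves (16).

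*Bounding $\mathcal E$.* By (14), and since $0\le\Psi\le1$ and $\omega\le1$,

$$\mathcal E\le1+|\operatorname{Err}(\Psi)|\lesssim1+\sqrt{\mathcal E}.$$

Hence $\mathcal E\lesssim1$. Now (16) with $F=u$ gives $|\mathbb Eu(T',X_{T'})-u(0,x)|\lesssim\omega$.

*The interval $[T',T]$.* For $t\in[T',T)$, let $\rho_t=\sqrt{T-t}/2\le\ell$. Since $f$ is Lipschitz, $|u-f(z)|\le C\rho_t$ on $Q_{2\rho_t}(t,z)$ for every $z$. By (12), $\|u\|_{Q_{\rho_t}(t,z)}\le C\rho_t$.

For $w$, inequality (17) shows that each step with $T-t\ge C\delta$ has error $\lesssim\delta^{3/2}/(T-t)$. The remaining $O(1)$ steps contribute at most $C\sqrt\delta$. The total is $\lesssim\sqrt\delta\le\omega$.

For $y$, Lemma 7 gives

$$|\mathbb E\,\mathcal D_tu|\lesssim\frac{\delta}{\ell\,\rho_t\min\{\rho_t,\sqrt t\}}\qquad\text{when }\rho_t\ge\sqrt\delta.$$

When $\rho_t<\sqrt\delta$, we use the direct bound $|\mathbb E\,\mathcal D_tu|\le C\sqrt\delta/(\ell\rho_t)$. The integral over $[T',T]$ is $\lesssim\delta/\ell\le\omega$. ∎

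### B.5 Proof of Theorem 2

We return to the original drift. The Harnack inequality of Krylov and Safonov (1981) gives, for every radius $\rho$ and every bounded continuous $\phi\ge0$,

$$P_1\phi(0)\le C_\rho\inf_{|x|\le\rho}P_2\phi(x).$$

The constant depends only on $\rho$, $d$, the ellipticity bounds and a local bound on the drift. It is therefore independent of $L_\xi$. This is a minorization condition on every ball, and we also have $\mathcal L|x|^2\le-2m|x|^2+C$. Harris' theorem (Hairer and Mattingly, 2011) gives

$$|P_tf(x)-p^*(f)|\le Ce^{-t/C}(1+|x|^2)\qquad\text{whenever }|f|\le1+|\cdot|^2.\tag{18}$$

This proves the last assertion of the theorem.

Now let $f$ be $1$-Lipschitz with $f(0)=0$. Let $t=k\delta$, and let $T$ be the largest multiple of $\delta$ not exceeding $\min\{t,\delta^{-\epsilon}\}$. Run both the chain and the diffusion for time $T$ from $X_{t-T}$. By the moment bounds and a union bound over the $T/\delta$ time intervals, both stay in the ball of radius $\delta^{-\epsilon}$ with probability $1-O(\delta^2)$.

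By Cauchy–Schwarz, truncating the drift as in B.1 and clipping $f$ at $\pm\delta^{-\epsilon}$ changes both expectations by $O(\delta)$. Lemma 8, applied to the clipped function multiplied by $\delta^\epsilon$, gives

$$|\mathbb Ef(X_t)-\mathbb EP_Tf(X_{t-T})|\lesssim\omega.$$

If $T=t$, the second term equals $\mathbb Ef(x_t)$. Otherwise $T\ge\delta^{-\epsilon}-\delta$, and by (18) both $\mathbb EP_Tf(X_{t-T})$ and $\mathbb Ef(x_t)$ are within $C\delta$ of $p^*(f)$.

In either case $|\mathbb Ef(X_t)-\mathbb Ef(x_t)|\lesssim\omega\lesssim L_\xi^{p+1}\delta^{p/2}$. Taking the supremum over $f$ and renaming $\epsilon$ completes the proof. ∎
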